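\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pe}{P_{err}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\title{Compressive Classification of a Mixture of Gaussians:\\ Exact Error Asymptotics and Optimal Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the low-noise misclassification probability of the Maximum-A-Posteriori (MAP) classifier, up to a factor $1+o(1)$, for every finite mixture of Gaussians and every measurement kernel. Reboredo, Renna, Calderbank and Rodrigues obtained the diversity-order and the measurement gain of a Bhattacharyya upper bound to this probability. For two classes, we show that the bound has the correct order only when the projected classes have equal ranks and intersecting supports. For intersecting supports of unequal ranks, the true diversity-order is larger by a quarter of the rank difference, and a logarithmic factor appears. For multiple classes, we find the leading constant even when the union bound is not tight. We then determine, with its constant, the least error attainable with $M$ designed measurements of two zero-mean classes. Kernels that maximize the diversity-order of the bound can lose half of the attainable diversity-order. Finally, we enclose the error of two zero-mean classes, at every noise level and in every dimension, between two explicit bounds whose ratio is $e/\sqrt2<2$.
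\end{abstract}

\section{Introduction}

\subsection{The Compressive Classification Problem}

A few linear measurements often suffice to decide which class a high-dimensional signal belongs to. When each class is a Gaussian distribution of low rank, the measurements of a class concentrate near an affine subspace, and the errors at low noise are governed by the relative position of these subspaces.

Reboredo \emph{et al.}~\cite{RRCR} made this picture quantitative through two notions borrowed from wireless communications: the diversity-order, which is the slope of the error curve on a log-log scale, and the measurement gain, which is its offset. They computed both for the Bhattacharyya bound, and they designed kernels that maximize the slope of that bound. This paper addresses the same questions for the misclassification probability itself. Both the slope and the best kernel turn out to be different in general.

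\subsection{Prior Work on Compressive Classification}

The closest results are Theorems 1--4 of~\cite{RRCR}. Later work used upper bounds of the same type to count measurements~\cite{RRCR16}, to incorporate side information~\cite{Renna}, to expose the role of principal angles~\cite{Huang} and to treat mismatched classifiers~\cite{Sokolic}. References~\cite{Nokleby} and~\cite{Jindal} study diversity and capacity for subspaces of equal dimension, where the pairwise Bhattacharyya exponent is correct. In non-coherent communications, exact and asymptotically exact pairwise error probabilities are known for complex Gaussian codewords of equal rank~\cite{HM,BV}. Theorem~\ref{t1}(b) below is a real counterpart of those formulas and uses the same Fourier inversion.

On the design side, the choice of extreme generalized eigenvectors for two nonsingular zero-mean Gaussians goes back to Kadota and Shepp~\cite{KS}; see also~\cite{DWT,CK}. We use that idea in our converse.

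At a fixed noise level, Zhou and Li~\cite{ZL} bound the Bayes error on both sides by a corrected Chernoff bound. Their constants depend on a third-moment condition, and their lower bound requires a large variance of the log-likelihood ratio. Constant-factor formulas for the total variation distance~\cite{DMR,AKVZ} do not determine a small error probability, which corresponds to a distance close to one.

\subsection{A Geometrical Description of the Exact Error}

Suppose that two projected zero-mean classes span subspaces $V_1$ and $V_2$, and count the dimensions of each that lie outside $V_1\cap V_2$. The diversity-order in~\cite{RRCR} is half the \emph{average} of the two counts. The true diversity-order is half their \emph{maximum}. In the language of subspace codes, the bound sees the subspace distance~\cite{KK}, whereas the classifier sees the injection distance~\cite{SK}.

The reason is that the class of lower rank has a much more concentrated density, so the MAP classifier awards it a whole tube around its subspace, with radius of order $\sigma\sqrt{\log(1/\sigma)}$. Almost all errors occur when the other class falls in this tube.

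\subsection{Contributions of the Article}

We obtain:
\begin{enumerate}
\item The exponent, the logarithmic factor and the leading constant of the true misclassification probability, for any number of classes with arbitrary means and covariances (Theorems~\ref{t1}--\ref{t3}). This is our main result;
\item The asymptotically least error of $M$ measurements of two zero-mean classes, over all kernels of bounded norm, including kernels that depend on the noise level (Theorem~\ref{t4});
\item A two-class formula that is accurate within absolute constants at every noise level, with the best possible constants for zero-mean classes (Theorem~\ref{t5}).
\end{enumerate}
The larger exponent can already be reached, as an upper bound to the error, by moving the parameter of the Chernoff bound towards an endpoint. The converses, the logarithmic factors and the constants require an analysis of the error itself.

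\subsection{Structure of the Article}

Section~\ref{model} sets up the model. Sections~\ref{two} and~\ref{multi} treat two and multiple classes at low noise, Section~\ref{design} treats design, and Section~\ref{all} treats arbitrary noise levels. Sections~\ref{ex} and~\ref{end} contain examples and conclusions. All proofs are in the Appendices.

\subsection{Notation}

We write $\im$, $\Null$ and $(\cdot)^\dagger$ for the image, the null space and the pseudo-inverse of a matrix, and $\pdet$ for the product of its nonzero eigenvalues. Empty products equal one. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. An integral over an affine subspace uses its own Lebesgue measure, and is an evaluation if the subspace is a point. The relation $f\sim g$ means $f/g\to1$, as $\sigma\to0$ unless stated otherwise. Logarithms are natural, and complex logarithms and powers are principal.

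\section{The Compressive Classification Problem}\label{model}

As in~\cite{RRCR}, the classifier observes
\begin{equation}\label{eq:model}
y=\Phi x+\nu,
\end{equation}
where $\Phi\in\R^{M\times N}$ is a known kernel and the noise $\nu$ has law $\N(0,\sigma^2I)$ and is independent of the source. The source belongs to class $i\in\{1,\dots,L\}$ with probability $P_i>0$, in which case $x$ has law $\N(\mu_i,\Sigma_i)$. Put
\[
m_i=\Phi\mu_i,\qquad S_i=\Phi\Sigma_i\Phi^T,\qquad C_i=S_i+\sigma^2I,
\]
and let $q_i$ be $P_i$ times the density of $\N(m_i,C_i)$. The error of the MAP classifier is
\begin{equation}\label{eq:G}
\Pe=\int G(q_1(y),\dots,q_L(y))\,dy,\qquad G(a)=\sum_i a_i-\max_i a_i .
\end{equation}
Its diversity-order is $d=\lim_{\sigma\to0}\log\Pe/\log\sigma^2$. For two classes, the bound studied in~\cite{RRCR} is $\Pe^{UB}=\int\sqrt{q_1q_2}=\sqrt{P_1P_2}\,e^{-K_{12}}$, where
\begin{equation}\label{eq:K}
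K_{ij}=\frac14(m_i-m_j)^T(C_i+C_j)^{-1}(m_i-m_j)+\frac12\log\frac{\det((C_i+C_j)/2)}{\sqrt{\det C_i\det C_j}} .
\end{equation}
For zero-mean classes, its diversity-order is $d^{UB}=(2r_{12}-r_1-r_2)/4$~\cite[Theorem 1]{RRCR}. Here, following that paper,
\[
r_i=\rank S_i,\quad v_i=\pdet S_i,\quad r_{ij}=\rank(S_i+S_j),\quad v_{ij}=\pdet(S_i+S_j),
\]
and $r_{\Sigma_i}$, $r_{\Sigma_{ij}}$ denote the ranks of $\Sigma_i$, $\Sigma_i+\Sigma_j$.

The exact error involves some further geometry. Let $V_i=\im S_i$, and let $\Pi_i$ be the orthogonal projector onto $V_i^\perp$. The \emph{support} of class $i$ is $A_i=m_i+V_i$, and $f_i$ denotes the density of $\N(m_i,S_i)$ on $A_i$. Define
\begin{equation}
\Delta_{ij}=\dist(A_i,A_j),\qquad D_{ij}=r_{ij}-\min(r_i,r_j),\qquad w_{ij}=\pdet(\Pi_iS_j\Pi_i).
\end{equation}
Thus $w_{ij}$ measures the volume that class $j$ occupies in the directions where class $i$ has no variance. If $\Delta_{ij}=0$, then the supports intersect and
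\begin{equation}\label{eq:D}
D_{ij}=\max(r_i,r_j)-\dim(A_i\cap A_j).
\end{equation}

Finally, $\im(S_1+S_2)$ has a basis in which the quadratic forms $S_1$ and $S_2$ are both diagonal. Of its vectors, $r_{12}-r_1$ lie in $\Null S_1$ and $r_{12}-r_2$ lie in $\Null S_2$. The ratios $z^TS_2z/z^TS_1z$ on the remaining $r_1+r_2-r_{12}$ vectors are the finite nonzero generalized eigenvalues of the pair. We denote them by $\gamma_1\ge\gamma_2\ge\cdots$.

\section{Two-Class Compressive Classification in the Low-Noise Regime}\label{two}

In this section $L=2$, the kernel is fixed and arbitrary, and the classes are labeled so that $r_1\le r_2$.

\subsection{Zero-Mean Classes}

The first Theorem is the exact counterpart of~\cite[Theorem 1]{RRCR}.

\begin{theorem}\label{t1}
Let $\mu_1=\mu_2=0$. The diversity-order of the MAP classifier is
\begin{equation}\label{eq:d}
d=\frac{r_{12}-r_1}{2}=d^{UB}+\frac{r_2-r_1}{4}.
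\end{equation}
More precisely:
\begin{itemize}
\item[(a)] If $r_1<r_2$, then
\begin{equation}\label{eq:t1a}
\Pe\sim\frac{P_2}{\Gamma(d+1)\sqrt{w_{12}}}\left[(r_2-r_1)\,\sigma^2\log\frac1\sigma\right]^{d}.
\end{equation}
\item[(b)] If $r_1=r_2$, then $\Pe\sim c\,\sigma^{2d}$, where, with $t=\frac12+\ii\omega$,
\begin{equation}\label{eq:t1b}
c=\frac1{2\pi}\int_{-\infty}^{\infty}
\left(\frac{P_1}{\sqrt{w_{21}}}\right)^{t}\left(\frac{P_2}{\sqrt{w_{12}}}\right)^{1-t}
\prod_l\frac{\gamma_l^{t/2}}{\sqrt{1-t+t\gamma_l}}\;
\frac{d\omega}{(\frac14+\omega^2)^{d+1}}>0 .
\end{equation}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appA}.
\end{IEEEproof}

The Theorem has the following consequences.
\begin{itemize}
\item For equal ranks the bound has the right slope. The true measurement gain is $c^{-1/d}$ when $d>0$, and $c$ is the exact error floor when $d=0$.
\item For unequal ranks the bound has the wrong slope. If $V_1\subsetneq V_2$, then $d=2d^{UB}$. Moreover, no pure power of $\sigma$ describes the error.
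\item For a kernel with i.i.d.\ Gaussian entries, $r_i=\min(M,r_{\Sigma_i})$ and $r_{12}=\min(M,r_{\Sigma_{12}})$ almost surely. The exact counterpart of~\cite[Theorem 2]{RRCR} is therefore
\[
d=\tfrac12\left[\min(M,r_{\Sigma_{12}})-\min(M,r_{\Sigma_1},r_{\Sigma_2})\right].
\]
\end{itemize}

\subsection{Nonzero-Mean Classes}

With arbitrary means there are three regimes. We define their constants for general indices, for use in Section~\ref{multi}. If $\Delta_{ij}=0$ and $r_i<r_j$, let
\begin{equation}\label{eq:cij}
c_{ij}=\frac{P_j\,(r_j-r_i)^{D_{ij}/2}}{\Gamma(1+D_{ij}/2)\sqrt{w_{ij}}}
\exp\left(-\tfrac12(m_j-m_i)^T(\Pi_iS_j\Pi_i)^\dagger(m_j-m_i)\right).
\end{equation}
If $F$ is an affine subspace parallel to the linear subspace $W$, and $J$ is a set of classes whose supports contain $F$, let
\begin{equation}\label{eq:cF}
c(F,J)=\int_F\int_{W^\perp}G\big((h_k(p,z))_{k\in J}\big)\,dz\,dp,\qquad
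h_k(p,z)=\frac{P_kf_k(p)\,e^{-\|\Pi_kz\|^2/2}}{(2\pi)^{(M-r_k)/2}} .
\end{equation}
If $\Delta_{ij}>0$, let
\begin{equation}\label{eq:B}
B_{ij}(\sigma)=\frac{4\sqrt{P_iP_j}\;2^{r_{ij}/2}(v_iv_j)^{1/4}}{\Delta_{ij}\sqrt{2\pi v_{ij}}}\,
e^{-\frac14(m_i-m_j)^T(S_i+S_j)^\dagger(m_i-m_j)}\,
\sigma^{1+r_{ij}-\frac{r_i+r_j}2}\,e^{-\frac{\Delta_{ij}^2}{8\sigma^2}} .
\end{equation}

\begin{theorem}\label{t2}
Let the two classes have arbitrary means.
\begin{itemize}
\item[(a)] If $\Delta_{12}=0$ and $r_1<r_2$, then $\Pe\sim c_{12}\,[\sigma^2\log(1/\sigma)]^{D_{12}/2}$.
\item[(b)] If $\Delta_{12}=0$ and $r_1=r_2$, then $\Pe\sim c(A_1\cap A_2,\{1,2\})\,\sigma^{D_{12}}$, and the constant is positive and finite.
\item[(c)] If $\Delta_{12}>0$, then $\displaystyle\Pe\sim\frac{4\sigma}{\sqrt{2\pi}\,\Delta_{12}}\,\Pe^{UB}\sim B_{12}(\sigma)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appA}.
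\end{IEEEproof}

Case (c) is the regime of exponential decay identified in~\cite[Theorem 3]{RRCR}. In that regime the bound has the right exponential rate but misses a factor of order $\sigma$. Hence $\Pe^{UB}/\Pe$ remains bounded only in case (b).

\section{Multiple-Class Compressive Classification in the Low-Noise Regime}\label{multi}

For $L\ge3$, a sum over pairs may count one error several times. The next Theorem accounts for this exactly. If some supports intersect, put
\[
D=\min\{D_{ij}: i\ne j,\ \Delta_{ij}=0\},
\]
and call a pair of distinct classes \emph{critical} if $\Delta_{ij}=0$ and $D_{ij}=D$.

\begin{theorem}\label{t3}
For every mixture of $L\ge2$ Gaussians and every kernel, exactly one of the following cases holds.
\begin{itemize}
\item[(a)] Some critical pair has unequal ranks. Then
\begin{equation}
\Pe\sim\Bigg(\sum_{(i,j)\text{ critical},\ r_i<r_j}c_{ij}\Bigg)\left[\sigma^2\log\frac1\sigma\right]^{D/2}.
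\end{equation}
\item[(b)] Critical pairs exist, and each has equal ranks. Then
\begin{equation}
\Pe\sim\Bigg(\sum_{F}c(F,J_F)\Bigg)\sigma^{D},
\end{equation}
where $F$ runs over the distinct intersections $A_i\cap A_j$ of critical pairs, $J_F=\{k: A_k\supseteq F,\ r_k=\dim F+D\}$, and $0<c(F,J_F)<\infty$.
\item[(c)] The supports are pairwise disjoint. Then $\Pe\sim\sum_{i<j}B_{ij}(\sigma)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appB}.
\end{IEEEproof}

The diversity-order is $D/2$ in cases (a) and (b), and infinite in case (c). In cases (a) and (c), the sum of the exact pairwise errors is asymptotically exact. In case (b), all the classes in $J_F$ compete near $F$, and the sum overestimates the constant as soon as some $J_F$ has three members. Section~\ref{ex} shows that the loss can be arbitrarily large.

\section{Measurement Design in the Low-Noise Regime}\label{design}

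We now choose the kernel for two zero-mean classes. Reference~\cite{RRCR} maximizes $d^{UB}$, and raises the further problem of optimizing the measurement gain. We optimize the whole error, under the normalization used in~\cite{Nokleby}:
\begin{equation}
P^*(M,\sigma)=\inf\{\Pe(\Phi):\ \Phi\in\R^{M\times N},\ \|\Phi\|\le1\}.
\end{equation}
The kernel in this infimum may depend on $\sigma$.

Let $n=r_{\Sigma_{12}}$ and $n_i=n-r_{\Sigma_i}$. Label the classes so that $n_1\ge n_2$, and assume $n_1\ge1$, that is, $\im\Sigma_1\ne\im\Sigma_2$. We take $1\le M\le n$, since $n$ measurements already attain the infimum over all $M$ (Appendix~\ref{appC}). Choose a basis $z_1,\dots,z_n$ of $\im(\Sigma_1+\Sigma_2)$ that diagonalizes both quadratic forms, as follows:
\begin{itemize}
\item $z_1,\dots,z_{n_1}$ are orthonormal eigenvectors of the form $\Sigma_2$ restricted to $\Null\Sigma_1$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{n_1}>0$;
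\item $z_n,\dots,z_{n-n_2+1}$ are orthonormal eigenvectors of the form $\Sigma_1$ restricted to $\Null\Sigma_2$, with eigenvalues $\lambda'_1\ge\dots\ge\lambda'_{n_2}>0$;
\item the remaining vectors are listed in decreasing order of $z^T\Sigma_2z/z^T\Sigma_1z$.
\end{itemize}
Such a basis is obtained from any diagonalizing basis by changing the vectors inside the two null spaces. For $0\le k\le M$, let $\Phi_k$ have orthonormal rows that span the first $k$ and the last $M-k$ vectors. These kernels do not depend on $\sigma$.

\begin{theorem}\label{t4}
We have $P^*(M,\sigma)\sim\min_{0\le k\le M}\Pe(\Phi_k)$. Put
\[
D^*=\min(M,n_1),\qquad \delta^*=D^*-\min(n_2,M-D^*).
\]
The largest diversity-order of a kernel with $M$ rows is $D^*/2$. Moreover:
\begin{itemize}
\item[(a)] If $\delta^*>0$, then
\begin{equation}\label{eq:t4}
P^*(M,\sigma)\sim
\min\left\{\frac{P_2}{\sqrt{\lambda_1\cdots\lambda_{D^*}}},\ \frac{P_1}{\sqrt{\lambda'_1\cdots\lambda'_{D^*}}}\right\}
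\frac{[\delta^*\sigma^2\log(1/\sigma)]^{D^*/2}}{\Gamma(1+D^*/2)},
\end{equation}
where the second entry is omitted if $D^*>n_2$. The two entries are attained by $\Phi_{D^*}$ and $\Phi_{M-D^*}$, respectively.
\item[(b)] If $\delta^*=0$, which means that $n_1=n_2\le M/2$, then $P^*(M,\sigma)\sim c^*\sigma^{n_1}$. Here $c^*$ is the least value of~\eqref{eq:t1b} among the kernels $\Phi_k$ with $r_1=r_2=M-n_1$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appC}.
\end{IEEEproof}

This changes the design rule suggested by the bound.
\begin{itemize}
\item For $M<n_1+n_2$, the bound is indifferent to how the rows are divided between the two null spaces, and always gives $d^{UB}=M/4$~\cite[Theorem 4]{RRCR}. An even division has true diversity-order $M/4$. If $M\le n_1$, taking all the rows from $\Null\Sigma_1$ gives $M/2$.
\item The largest diversity-order is reached with $n_1$ measurements, rather than $n_1+n_2$. Each of the next $n_2$ measurements lowers $\delta^*$ by one.
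\item To exceed a diversity-order $d_0\in[0,n_1/2)$, exactly $\lfloor2d_0\rfloor+1$ measurements are necessary and sufficient. The sufficient number in~\cite[Proposition 4]{RRCR16} is $\lfloor4d_0\rfloor+1$.
\end{itemize}

\section{Arbitrary Noise Levels}\label{all}

The preceding results keep the source fixed as $\sigma\to0$. When the dimension grows, or the covariances are only approximately of low rank, a uniform statement is more useful. For two classes and $0<t<1$, let $C(t)=(1-t)C_1+tC_2$. The Chernoff integral is
\[
Z(t)=\int q_1^tq_2^{1-t}
=P_1^tP_2^{1-t}\sqrt{\frac{(\det C_1)^{1-t}(\det C_2)^t}{\det C(t)}}\;
e^{-\frac{t(1-t)}2(m_1-m_2)^TC(t)^{-1}(m_1-m_2)} .
\]
Define
\begin{equation}
\psi(t)=\log\frac{Z(t)}{t(1-t)},\qquad t_*=\arg\min_{0<t<1}\psi(t),\qquad
\widehat P=\frac{e^{\psi(t_*)}}{\sqrt{\psi''(t_*)}} .
\end{equation}
Up to the factor $\sqrt{2\pi}$, this is a saddlepoint approximation of the kind used in detection theory~\cite{Helstrom}.

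\begin{theorem}\label{t5}
For any two Gaussian classes, any priors, any kernel and any $\sigma>0$,
\begin{equation}\label{eq:t5a}
\widehat P/\sqrt{12}\ \le\ \Pe\ \le\ \widehat P/\sqrt2 .
\end{equation}
If the classes have zero mean, then
\begin{equation}\label{eq:t5b}
\widehat P/e\ \le\ \Pe\ \le\ \widehat P/\sqrt2 ,
\end{equation}
and neither constant in~\eqref{eq:t5b} can be improved.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appD}. The proof uses theorems of Pr\'ekopa~\cite{Prekopa} and Fradelizi~\cite{Fradelizi}. For the constant $1/e$, it adapts a contour argument that Tang~\cite{Tang} introduced for sums of exponential variables.
\end{IEEEproof}

\section{Examples}\label{ex}

\subsection{Random and Designed Measurements}

The first experiment of~\cite{RRCR} has, up to a rotation, $\Sigma_1=\mathrm{diag}(1,1,0,0,0,0)$ and $\Sigma_2=\mathrm{diag}(0,1,1,1,0,0)$. With $M=3$ random measurements, $d^{UB}=1/4$ and $d=1/2$. With $M\ge4$, $d^{UB}=3/4$ and $d=1$.

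Now take equal priors and two designed measurements. Measuring coordinates $1$ and $3$ maximizes $d^{UB}$, and~\eqref{eq:t1b} gives $\Pe\sim2\sigma/\pi$. Measuring coordinates $3$ and $4$ gives the same $d^{UB}$, but $\Pe\sim\sigma^2\log(1/\sigma)$, which is optimal by~\eqref{eq:t4}.

\subsection{Multiple Classes}

Take $L$ equiprobable zero-mean classes of unit variance, supported on equally spaced lines in $\R^2$. Theorem~\ref{t3}(b) applies with $D=1$ and $F=\{0\}$. In polar coordinates,~\eqref{eq:cF} becomes
\[
\lim_{\sigma\to0}\frac{\Pe}{\sigma}=\frac1\pi\int_{\pi/(2L)}^{\pi-\pi/(2L)}\frac{d\theta}{\sin^2\theta}=\frac2\pi\cot\frac{\pi}{2L}.
\]
The sum of the exact pairwise errors has the constant $\frac2\pi\sum_{k=1}^{L-1}1/\sin(k\pi/L)$. The ratio of the two constants grows like $\log L$.

\section{Concluding Remarks}\label{end}

The low-noise error of a mixture of Gaussians takes one of three forms: a power of $\sigma$, a power of $\sigma\sqrt{\log(1/\sigma)}$, or a power of $\sigma$ times $e^{-\Delta^2/(8\sigma^2)}$. The position of the projected supports selects the form, and Theorem~\ref{t3} gives the constant. For two zero-mean classes, this description is precise enough to identify an asymptotically optimal kernel. We have not solved the design problem for $L\ge3$, nor found the best lower constant in~\eqref{eq:t5a} for unequal means.

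\appendices

\section{Proof of Theorems \ref{t1} and \ref{t2}}\label{appA}

We evaluate $E_{ij}=\int\min(q_i,q_j)$ for any two classes of a mixture. For $L=2$ we have $\Pe=E_{12}$.

Let $\pi_k$ be the orthogonal projection onto $A_k$. Splitting $y$ along $V_k$ and $V_k^\perp$ gives
\begin{equation}\label{eq:factor}
q_k(y)=P_k\,f_{k,\sigma}(\pi_ky)\,(2\pi\sigma^2)^{-(M-r_k)/2}\exp\left(-\frac{\dist(y,A_k)^2}{2\sigma^2}\right),
\end{equation}
where the Gaussian density $f_{k,\sigma}$ on $A_k$ tends to $f_k$ locally uniformly. For $\sigma\le1$, the form $(y-m_k)^TC_k^{-1}(y-m_k)$ is at least $\dist(y,A_k)^2/\sigma^2$ and at least $\|y-m_k\|^2/(1+\|S_k\|)$. Averaging these two bounds, we find constants $K,\kappa>0$, independent of $\sigma$, such that
\begin{equation}\label{eq:dom}
q_k(y)\le K\sigma^{r_k-M}\exp\left(-\kappa\|y\|^2-\frac{\dist(y,A_k)^2}{4\sigma^2}\right).
\end{equation}

When $F=A_i\cap A_j$ is nonempty, we translate all the classes by one vector so that $0\in F$. This changes neither the errors nor the constants. Then $A_i=V_i$, $A_j=V_j$ and $F=W:=V_i\cap V_j$.

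\subsection{Intersecting Supports and Unequal Ranks}\label{A1}

Let $\delta=r_j-r_i>0$, $\ell=\log(1/\sigma)$ and $U=V_j\cap W^\perp$. The space $U$ has dimension $D_{ij}$, and $\Pi_i$ is injective on it. Substitute
\begin{equation}\label{eq:sub1}
y=p+\sigma\sqrt\ell\,u+\sigma z,\qquad p\in W,\quad u\in U,\quad z\in V_j^\perp,
\end{equation}
and put $\tilde q_k=\sigma^{M-r_j}q_k(y)$. Then
\[
E_{ij}=(\sigma^2\ell)^{D_{ij}/2}\int\min(\tilde q_i,\tilde q_j)\,dp\,du\,dz .
\]
For fixed $(p,u,z)$, formula~\eqref{eq:factor} gives
\[
\tilde q_j\to h_j(p,z),\qquad
\log\tilde q_i=\ell\left(\delta-\tfrac12\|\Pi_iu\|^2\right)+O(\sqrt\ell).
\]
Thus the minimum tends almost everywhere to $h_j(p,z)\,1\{u\in H\}$, where $H=\{u\in U:\|\Pi_iu\|^2<2\delta\}$. For $\ell\ge4$, the bound~\eqref{eq:dom} and the inequality $\|\sqrt\ell\,\Pi_iu+\Pi_iz\|^2\ge\frac\ell2\|\Pi_iu\|^2-\|z\|^2$ give
\begin{equation}\label{eq:dom1}
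\min(\tilde q_i,\tilde q_j)\le\tilde q_i^{\,1/\ell}\,\tilde q_j^{\,1-1/\ell}
\le Ke^{\delta}\exp\left(-\kappa\|p\|^2-\tfrac18\|\Pi_iu\|^2-\tfrac18\|z\|^2\right).
\end{equation}
The right side is integrable. By dominated convergence,
\[
(\sigma^2\ell)^{-D_{ij}/2}E_{ij}\to P_j\,\mathrm{vol}(H)\int_Wf_j(p)\,dp .
\]

Let $X$ have law $\N(m_j,S_j)$. The last integral is the density at $0$ of the $U$-component of $X$. The linear bijection $\Pi_i:U\to\Pi_iV_j$ preserves the product of a density and a volume. It maps $H$ to a ball of volume $(2\pi\delta)^{D_{ij}/2}/\Gamma(1+D_{ij}/2)$. It maps the $U$-component of $X$ to $\Pi_iX$, which has law $\N(\Pi_i(m_j-m_i),\Pi_iS_j\Pi_i)$ because $m_i\in V_i$. Evaluating this density at $0$ shows that the limit is $c_{ij}$. This proves Theorem~\ref{t2}(a), of which Theorem~\ref{t1}(a) is the zero-mean case.

\subsection{Intersecting Supports and Equal Ranks}\label{A2}

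Let $r_i=r_j=r$. Substitute
\begin{equation}\label{eq:sub2}
y=p+\sigma z,\qquad p\in W,\quad z\in W^\perp,
\end{equation}
and put $\tilde q_k=\sigma^{M-r}q_k(y)$. By~\eqref{eq:D}, $E_{ij}=\sigma^{D_{ij}}\int\min(\tilde q_i,\tilde q_j)\,dp\,dz$. By~\eqref{eq:factor}, $\tilde q_k\to h_k(p,z)>0$ for every class $k$ of rank $r$ whose support contains $F$. By~\eqref{eq:dom},
\begin{equation}\label{eq:dom2}
\min(\tilde q_i,\tilde q_j)\le\sqrt{\tilde q_i\tilde q_j}\le K\exp\left(-\kappa\|p\|^2-\tfrac18\|\Pi_iz\|^2-\tfrac18\|\Pi_jz\|^2\right).
\end{equation}
This is integrable, since $\Pi_iz=\Pi_jz=0$ forces $z\in W\cap W^\perp$. Dominated convergence proves Theorem~\ref{t2}(b).

\subsection{Disjoint Supports}

Write $\Delta=\Delta_{ij}>0$ and $\Lambda=\log(q_i(y)/q_j(y))$. Then
\[
E_{ij}=\sqrt{P_iP_j}\,e^{-K_{ij}}\;\mathbb E\,e^{-|\Lambda|/2},
\]
where $y$ has the Gaussian density proportional to $\sqrt{q_iq_j}$. The component of $m_i-m_j$ orthogonal to $V_i+V_j$ is $\Delta e_0$ for a unit vector $e_0$. Both $q_i$ and $q_j$ factor into a function of $e_0^Ty$ and a function of the projection $y'$ of $y$ onto $e_0^\perp$. Hence
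\[
\Lambda=(\Delta/\sigma)\,g+\Lambda',\qquad \Lambda'=\tfrac12\big(Q_j(y')-Q_i(y')\big)+O(\log(1/\sigma)).
\]
Here $g$ is standard normal and independent of $y'$, the functions $Q_i,Q_j\ge0$ are the squared Mahalanobis distances of the two classes on $e_0^\perp$, and the last term is deterministic.

The density of $y'$ is proportional to $e^{-(Q_i+Q_j)/4}$, so $\mathbb E(Q_i+Q_j)=2(M-1)+\min(Q_i+Q_j)$. The projections of $A_i$ and $A_j$ onto $e_0^\perp$ have a common point, at which $Q_i$ and $Q_j$ remain bounded as $\sigma\to0$. Therefore $\sigma\,\mathbb E|\Lambda'|\to0$. Integrating over $g$ and using dominated convergence,
\[
\mathbb E\,e^{-|\Lambda|/2}=\frac{\sigma}{\sqrt{2\pi}\,\Delta}\int_{\R}e^{-|u|/2}\;\mathbb E\,e^{-\sigma^2(u-\Lambda')^2/(2\Delta^2)}\,du\sim\frac{4\sigma}{\sqrt{2\pi}\,\Delta}.
\]
The first term of~\eqref{eq:K} equals $\Delta^2/(8\sigma^2)+\frac14(m_i-m_j)^T(S_i+S_j)^\dagger(m_i-m_j)+o(1)$. Also, $\det C_i\sim v_i\sigma^{2(M-r_i)}$ and $\det((C_i+C_j)/2)\sim2^{-r_{ij}}v_{ij}\sigma^{2(M-r_{ij})}$. Thus $E_{ij}\sim B_{ij}(\sigma)$, which proves Theorem~\ref{t2}(c).

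\subsection{The Constant for Zero-Mean Classes of Equal Rank}

\begin{lemma}\label{lem}
Let $S_1,S_2$ be positive semidefinite $n\times n$ matrices whose sum is nonsingular, and let $n_i=\dim\Null S_i$. Let $\lambda_l$ be the eigenvalues of the form $S_2$ on $\Null S_1$, let $\lambda'_l$ be those of $S_1$ on $\Null S_2$, and let $\rho_l$ be those of $C_1^{-1}C_2$, each in decreasing order. Then
\[
\rho_l\sim\lambda_l/\sigma^2\ \ (l\le n_1),\qquad
\rho_{n+1-l}\sim\sigma^2/\lambda'_l\ \ (l\le n_2),\qquad
\rho_{n_1+l}\to\gamma_l\ \ (l\le n-n_1-n_2).
\]
\end{lemma}
\begin{IEEEproof}
Since $\sigma C_1^{-1/2}\to\Pi_1$, we have $\sigma^2C_1^{-1/2}C_2C_1^{-1/2}\to\Pi_1S_2\Pi_1$. This gives the first claim, and exchanging the classes gives the second. The polynomial $\det(C_2-\rho C_1)$ converges to $\det(S_2-\rho S_1)$, a nonzero multiple of $\rho^{n_2}\prod_l(\gamma_l-\rho)$. By Hurwitz's theorem, $n-n_1-n_2$ of its roots converge to the $\gamma_l$. These must be the roots that tend neither to $0$ nor to $\infty$.
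\end{IEEEproof}

Now let $L=2$, $m_1=m_2=0$ and $r_1=r_2$. The component of $y$ orthogonal to $V_1+V_2$ is independent noise, so we discard it. Lemma~\ref{lem} then applies with $n_1=n_2=2d$, $\prod_l\lambda_l=w_{12}$ and $\prod_l\lambda'_l=w_{21}$.

Fourier inversion of $e^{-|u|/2}$ gives $\min(a,b)=\frac1{2\pi}\int a^tb^{1-t}(\frac14+\omega^2)^{-1}d\omega$ for $a,b>0$, where $t=\frac12+\ii\omega$. By Fubini's theorem and simultaneous diagonalization of $C_1$ and $C_2$,
\begin{equation}\label{eq:Z}
\Pe=\frac1{2\pi}\int_{\R}\frac{Z(t)\,d\omega}{\frac14+\omega^2},\qquad
Z(t)=\int q_1^tq_2^{1-t}=P_1^tP_2^{1-t}\prod_l\frac{\rho_l^{t/2}}{\sqrt{1-t+t\rho_l}} .
\end{equation}
For fixed $\omega$, a large eigenvalue contributes a factor equivalent to $\sigma^{1-t}\lambda_l^{-(1-t)/2}t^{-1/2}$, and a small one contributes $\sigma^{t}(\lambda'_l)^{-t/2}(1-t)^{-1/2}$. Since $t(1-t)=\frac14+\omega^2$, the integrand in~\eqref{eq:Z}, divided by $\sigma^{2d}$, tends to the integrand in~\eqref{eq:t1b}. The bound $|Z(t)|\le Z(\frac12)=O(\sigma^{2d})$ justifies passing to the limit. The limit is positive by Theorem~\ref{t2}(b). This proves Theorem~\ref{t1}(b), and~\eqref{eq:d} follows from (a) and (b).

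\section{Proof of Theorem \ref{t3}}\label{appB}

If $a_1\ge\dots\ge a_L\ge0$, then $G(a)=\sum_{k\ge2}a_k$. The minima over pairs sum to $\sum_k(k-1)a_k$, and the minima over triples sum to $\sum_k\binom{k-1}2a_k$. Hence, for every nonnegative vector $a$,
\begin{equation}\label{eq:bonf}
\max_{i<j}\min(a_i,a_j)\le G(a)\le\sum_{i<j}\min(a_i,a_j)\le G(a)+\sum_{i<j<k}\min(a_i,a_j,a_k).
\end{equation}
The ratio $R(a)=G(a)/\sum_{i<j}\min(a_i,a_j)$ lies in $[0,1]$. It is invariant under scaling, and it is continuous wherever at least two entries are positive. By~\eqref{eq:G},
\begin{equation}\label{eq:R}
\Pe=\sum_{i<j}\int\min(q_i,q_j)\,R(q_1,\dots,q_L)\,dy .
\end{equation}
Each term is at most $E_{ij}$.

\subsection{Case (a)}

By Appendix~\ref{appA}, every term of~\eqref{eq:R} is $o((\sigma^2\ell)^{D/2})$, except those of critical pairs of unequal ranks. Fix such a pair, with $r_i<r_j$ and $F=A_i\cap A_j$, and use the substitution~\eqref{eq:sub1}. Note that $\dim U=D\ge1$. We claim that $\tilde q_k\to0$ almost everywhere for each $k\notin\{i,j\}$.
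\begin{enumerate}
\item If $F\not\subseteq A_k$, then almost every $p\in F$ is at a positive distance from $A_k$. By~\eqref{eq:dom}, $\tilde q_k$ is exponentially small.
\item If $F\subseteq A_k$ and $r_k>r_j$, then $\tilde q_k\le K\sigma^{r_k-r_j}\to0$.
\item If $F\subseteq A_k$ and $r_k=r_j$, then $D_{jk}\ge D$ and~\eqref{eq:D} force $A_j\cap A_k=F$. For $u\ne0$ we get $\Pi_ku\ne0$, so $\dist(y,A_k)/\sigma\to\infty$ and $\tilde q_k\to0$.
\item If $F\subseteq A_k$ and $r_k<r_j$, then $\Delta_{ik}=0$ and $D_{ik}\le\max(r_i,r_k)-\dim F<r_j-\dim F=D$. This contradicts the definition of $D$, so the case does not occur.
\end{enumerate}
For $u\in H$, the quantity $\min(\tilde q_i,\tilde q_j)$ has a positive limit, while all other pairwise minima tend to zero almost everywhere. By the first inequality in~\eqref{eq:bonf}, $R\to1$ there. The majorant~\eqref{eq:dom1} still applies because $R\le1$. The term is therefore equivalent to $c_{ij}(\sigma^2\ell)^{D/2}$, and summing proves (a).

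\subsection{Case (b)}

The terms of noncritical pairs are $o(\sigma^D)$. Fix a critical pair $(i,j)$ with common rank $r$ and intersection $F$, and use the substitution~\eqref{eq:sub2}. For $k\in J_F$ we have $\tilde q_k\to h_k>0$.

For $k\notin J_F$ we have $\tilde q_k\to0$ almost everywhere, by items 1 and 2 above. Indeed, the only other possibility is $F\subseteq A_k$ with $r_k<r$. It would give $D_{ik}\le r-\dim F=D$, and hence a critical pair of unequal ranks. By~\eqref{eq:dom2} and dominated convergence, the term of $(i,j)$, divided by $\sigma^D$, tends to
\begin{equation}\label{eq:term}
\int_F\int_{W^\perp}\min(h_i,h_j)\,R\big((h_k)_{k\in J_F}\big)\,dz\,dp\in(0,\infty).
\end{equation}
Any two distinct $k,l\in J_F$ satisfy $A_k\cap A_l\supseteq F$ and $D_{kl}\ge D$, so they form a critical pair with intersection $F$. Thus the critical pairs with intersection $F$ are exactly the pairs in $J_F$. Summing~\eqref{eq:term} over them cancels the denominator of $R$ and gives $c(F,J_F)$.

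\subsection{Case (c)}

Let $\Delta=\min_{i<j}\Delta_{ij}>0$. Fix three classes and a point $y$, and let $p_1,p_2,p_3$ be the points of their supports nearest to $y$. Then
\[
\sum_{l}\|y-p_l\|^2\ge\frac13\sum_{l<l'}\|p_l-p_{l'}\|^2\ge\Delta^2 .
\]
So every $y$ is at distance at least $\Delta/\sqrt3$ from one of the three supports. Under each class, the distance from $y$ to the support of that class is at most $\|\nu\|$. Consequently
\[
\int\min(q_i,q_j,q_k)\le\Pr\big(\|\nu\|\ge\Delta/\sqrt3\big)=O\big(e^{-\Delta^2/(7\sigma^2)}\big).
\]
This is negligible in comparison with $\sum_{i<j}B_{ij}(\sigma)$. Integrating~\eqref{eq:bonf} and using $E_{ij}\sim B_{ij}(\sigma)$ proves (c).

\section{Proof of Theorem \ref{t4}}\label{appC}

\subsection{Reduction to $M+1$ Fixed Kernels}

The source lies in $\im(\Sigma_1+\Sigma_2)$, so we may restrict every kernel to that space and assume $N=n$. If $\|\Phi\|\le1$, the observation has the same conditional laws as $\Phi(x+\nu')+\nu''$. Here $\nu'$ and $\nu''$ are independent noises with laws $\N(0,\sigma^2I)$ and $\N(0,\sigma^2(I-\Phi\Phi^T))$. In particular, no number of measurements does better than $x+\nu'$.

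Let $\Psi$ have $M$ orthonormal rows whose span contains the rows of $\Phi$. Since $\Phi=\Phi\Psi^T\Psi$, the observation can be simulated from $\Psi(x+\nu')$. Hence $\Pe(\Phi)\ge\Pe(\Psi)$.

Let $T(\tau_1,\dots,\tau_M)$ be the MAP error for $\N(0,I)$ against $\N(0,\mathrm{diag}(\tau))$, with priors $P_1,P_2$. The error of any kernel is $T$ evaluated at the eigenvalues of $C_1^{-1}C_2$. This function has two properties.
\begin{enumerate}
\item \emph{Moving one $\tau_l$ towards $1$ cannot decrease $T$.} Indeed, let $g$ be an independent standard normal variable and $0\le\theta\le1$. Replacing $y_l$ by $\sqrt\theta\,y_l+\sqrt{1-\theta}\,g$ changes the variances $(1,\tau_l)$ into $(1,\theta\tau_l+1-\theta)$.
\item \emph{$|\log T(\tau)-\log T(\tau')|\le\frac12\sum_l|\log(\tau_l/\tau'_l)|$.} It suffices to change one coordinate, with $\tau_l\le\tau'_l$. The density of $\N(0,\tau_l)$ is at most $\sqrt{\tau'_l/\tau_l}$ times that of $\N(0,\tau'_l)$, so $T(\tau)\le\sqrt{\tau'_l/\tau_l}\,T(\tau')$. Now rescale this coordinate so that class 2 has unit variance. The same comparison for class 1 gives $T(\tau')\le\sqrt{\tau'_l/\tau_l}\,T(\tau)$.
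\end{enumerate}

Let $\rho_1\ge\dots\ge\rho_n$ be the eigenvalues of $(\Sigma_1+\sigma^2I)^{-1}(\Sigma_2+\sigma^2I)$, and let $\tau_1\ge\dots\ge\tau_M$ be those of $C_1^{-1}C_2$ for the kernel $\Psi$. The Courant--Fischer theorem gives $\rho_{n-M+l}\le\tau_l\le\rho_l$. If exactly $k$ of the $\tau_l$ are at least $1$, then property 1 yields
\[
\Pe(\Psi)\ge T_k:=T(\rho_1,\dots,\rho_k,\rho_{n-M+k+1},\dots,\rho_n).
\]
Therefore $\min_kT_k\le P^*(M,\sigma)\le\min_k\Pe(\Phi_k)$.

The matrices $\Phi_k\Sigma_i\Phi_k^T$ represent, in an orthonormal basis, the restrictions of the forms $\Sigma_i$ to the span of the selected vectors $z_l$. These vectors diagonalize both restrictions, and those in each null space are orthonormal. So the numbers $\lambda$, $\gamma$, $\lambda'$ of the restricted pair are precisely those attached to the selected vectors. Apply Lemma~\ref{lem} to $(\Sigma_1,\Sigma_2)$ and to the restricted pair. It shows that the eigenvalues of $C_1^{-1}C_2$ for $\Phi_k$ are equivalent, term by term, to the arguments of $T_k$. By property 2, $\Pe(\Phi_k)\sim T_k$. This proves the first assertion.

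\subsection{Comparison of the Fixed Kernels}

Suppose that $\Phi_k$ selects $\beta_1$ of the first $n_1$ vectors and $\beta_2$ of the last $n_2$. Then $\beta_1+\beta_2\le M=r_{12}$ and $r_i=M-\beta_i$. By Theorem~\ref{t1}, its diversity-order is $\max(\beta_1,\beta_2)/2\le D^*/2$. Equality can hold in two ways.
\begin{itemize}
\item If $\beta_1=D^*$, then $\beta_2\le\min(n_2,M-D^*)$. Hence $r_2-r_1\ge\delta^*$, and also $w_{12}\le\lambda_1\cdots\lambda_{D^*}$. The kernel $\Phi_{D^*}$ has $\beta_1=D^*$ and attains both bounds.
\item If $\beta_2=D^*$, then $D^*\le n_2$, so that $D^*=M$ or $n_1=n_2$. In either case $\beta_1\le\min(n_1,M-D^*)=\min(n_2,M-D^*)$. Hence $r_1-r_2\ge\delta^*$, and also $w_{21}\le\lambda'_1\cdots\lambda'_{D^*}$. Whenever $D^*\le n_2$, the kernel $\Phi_{M-D^*}$ has $\beta_2=D^*$ and attains both bounds.
\end{itemize}
If $\delta^*>0$, all these kernels have unequal ranks. Then~\eqref{eq:t1a}, with the classes exchanged in the second case, gives~\eqref{eq:t4}. If $\delta^*=0$, kernels with $\beta_1=\beta_2=n_1$ exist, for instance $\Phi_{n_1}$. Their errors have order $\sigma^{n_1}$, while every other $\Phi_k$ has a smaller exponent or an extra logarithmic factor. This proves (b).

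Finally, scaling a kernel leaves its ranks unchanged. Thus $D^*/2$ is also the largest diversity-order without the norm constraint.

\section{Proof of Theorem \ref{t5}}\label{appD}

We use two published results. Pr\'ekopa's theorem~\cite{Prekopa} states that integrating a log-concave function over some of its variables gives a log-concave function. Fradelizi's inequality~\cite{Fradelizi} states that a log-concave probability density $f$ on $\R$, with mean zero and variance $s^2$, satisfies $1/\sqrt{12}\le sf(0)\le1/\sqrt2$.

\subsection{Arbitrary Means}

Let $h(u)=\int\min(e^{-u}q_1(y),q_2(y))\,dy$, so that $h(0)=\Pe$. The integrand is a minimum of log-concave functions of $(u,y)$. Hence $h$ is log-concave, and it is continuous because it is positive and finite.

For $a,b>0$ and $0<t<1$, we have $\int e^{tu}\min(e^{-u}a,b)\,du=a^tb^{1-t}/(t(1-t))$. Therefore $\int e^{tu}h(u)\,du=e^{\psi(t)}$. It follows that $\psi$ is strictly convex. It tends to infinity at both endpoints, so $t_*$ exists and is unique. The function
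\[
f(u)=e^{t_*u-\psi(t_*)}h(u)
\]
is a log-concave probability density with mean $\psi'(t_*)=0$ and variance $s^2=\psi''(t_*)$. Since $\Pe/\widehat P=sf(0)$, Fradelizi's inequality proves~\eqref{eq:t5a}.

\subsection{Zero-Mean Classes}

By the product formula in~\eqref{eq:Z} and $\psi'(t_*)=0$,
\[
\varphi(z):=\psi(t_*+z/s)-\psi(t_*)=-\sum_l\alpha_l\left[\log(1-\theta_lz)+\theta_lz\right],\qquad\sum_l\alpha_l\theta_l^2=1 .
\]
Two terms have $\alpha_l=1$, with $\theta_l=-1/(st_*)$ and $\theta_l=1/(s(1-t_*))$. The others have $\alpha_l=\frac12$ and $\theta_l=(1-\rho_l)/(s(1-t_*+t_*\rho_l))$, which lies between those two values. Hence $|\theta_l|\le1$ for all $l$. We drop the terms with $\theta_l=0$. The function $\varphi$ is analytic off the real rays $|z|\ge1$, and $|e^{\varphi(\ii\omega)}|=O(\omega^{-2})$. Fourier inversion gives
\begin{equation}\label{eq:inv}
sf(0)=\frac1{2\pi}\int_{\R}e^{\varphi(\ii\omega)}d\omega=\frac1\pi\Imag\int_0^{\ii\infty}e^{\varphi(z)}dz .
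\end{equation}
Changing the signs of all the $\theta_l$ does not change this value, so we may assume that $b=\sum_l\alpha_l\theta_l\ge0$. As in~\cite{Tang}, we move the contour to a path on which $\varphi$ is real.

\emph{The path.} For $z=\xi+\ii\omega$ with $\omega>0$,
\begin{equation}\label{eq:phi}
\varphi'(z)=\sum_l\frac{\alpha_l\theta_l^2z}{1-\theta_lz},\qquad
\partial_\xi\Imag\varphi=\Imag\varphi'=\omega\sum_l\frac{\alpha_l\theta_l^2}{|1-\theta_lz|^2}>0 .
\end{equation}
Let $\alpha_+$ and $\alpha_-$ be the sums of the $\alpha_l$ over positive and negative $\theta_l$; both are at least $1$. As $\xi$ runs over $\R$, $\Imag\varphi$ increases from $-\pi\alpha_--b\omega$ to $\pi\alpha_+-b\omega$. It therefore has a zero $\xi(\omega)$ exactly when $0<\omega<\Omega:=\pi\alpha_+/b$, where $\Omega=\infty$ if $b=0$. This zero is unique and depends smoothly on $\omega$. Put $z(\omega)=\xi(\omega)+\ii\omega$.

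Let $\chi(\omega)=1-\omega\cot\omega$. For $0<\omega<\pi$, the imaginary part of the $l$th term of $\varphi$ increases in $\xi$ and vanishes at $\xi=\chi(\theta_l\omega)/\theta_l$. The series of $\chi$ has only positive even powers, with positive coefficients, so $|\chi(\theta_l\omega)/\theta_l|\le\chi(\omega)$. It follows that
\begin{equation}\label{eq:xi}
\Omega\ge\pi,\qquad|\xi(\omega)|\le\chi(\omega)\quad(0<\omega<\pi).
\end{equation}
In particular, $z(\omega)\to0$ as $\omega\to0$.

If $b>0$, then $\Imag\varphi(\xi+\ii\Omega)<0$ for every $\xi$, so $\xi(\omega)\to+\infty$ as $\omega\to\Omega$. Thus, whether $b>0$ or $b=0$, we have $|z(\omega)|\to\infty$ and eventually $b\,\xi(\omega)\ge0$. On the circular arc from $z(\omega)$ to $\ii|z(\omega)|$ in the upper half-plane,
\[
|e^{\varphi(z)}|=e^{-b\,\mathrm{Re}\,z}\prod_l|1-\theta_lz|^{-\alpha_l}=O(|z|^{-2}).
\]
Cauchy's theorem therefore turns~\eqref{eq:inv} into
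\begin{equation}\label{eq:path}
sf(0)=\frac1\pi\int_0^\Omega e^{\varphi(z(\omega))}\,d\omega ,
\end{equation}
whose integrand is positive.

\emph{The estimate.} Since $\varphi$ is real on the path, $\frac{d}{d\omega}\varphi(z(\omega))=-|\varphi'|^2/\Imag\varphi'$. By~\eqref{eq:phi} and the Cauchy--Schwarz inequality with weights $\alpha_l\theta_l^2$, we have $|\varphi'|^2\le|z|^2\,\Imag\varphi'/\omega$. With~\eqref{eq:xi}, this gives, for $0<\omega<\pi$,
\[
\frac{d}{d\omega}\varphi(z(\omega))\ge-\frac{\chi(\omega)^2+\omega^2}{\omega}
=\frac{d}{d\omega}\left[\log\frac{\sin\omega}{\omega}-\chi(\omega)\right].
\]
Both $\varphi(z(\omega))$ and the bracket tend to zero as $\omega\to0$. By~\eqref{eq:path},
\[
sf(0)\ge\frac1{e\pi}\int_0^\pi\frac{\sin\omega}{\omega}\,e^{\omega\cot\omega}\,d\omega=\frac1e .
\]
To evaluate the last integral, integrate $e^\zeta/\zeta$ along $\zeta=\omega\cot\omega+\ii\omega$, $|\omega|<\pi$. On this curve $e^\zeta/\zeta$ equals the integrand above. The curve can be closed at $\mathrm{Re}\,\zeta=-\infty$ and winds once around $0$, so the contour integral is $2\pi\ii$. Taking imaginary parts shows that the integral over $(0,\pi)$ equals $\pi$. This proves~\eqref{eq:t5b}.

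\emph{Sharpness.} Take two identical classes, so that $Z(t)=P_1^tP_2^{1-t}$ and $\Pe=\min(P_1,P_2)$. For equal priors, $t_*=\frac12$ and $\widehat P=1/\sqrt2$, so the upper bound is an equality. As $P_1\to0$, the equation $\psi'(t_*)=0$ gives $(1-t_*)\log(P_2/P_1)\to1$. Then $e^{\psi(t_*)}\sim eP_1/(1-t_*)$ and $s\sim1/(1-t_*)$, so that $\Pe/\widehat P\to1/e$.

\end{document}
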